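# Exact Error Exponents for Automatic Posterior Transformation with Recycled Inner Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of automatic posterior transformation (APT) contains an intractable normalizing constant, which Yang, Xiong and He (2024) handle by nested multilevel Monte Carlo (MLMC). Their analysis takes fresh inner samples, whereas their algorithm recycles the $N$ parameters already simulated. We ask how many simulations are then needed, and whether removing the bias gives a better estimate than using $M$ atoms. For simulators with $d$ independent blocks and well-specified exponential families, we find the exact exponential rate of the error when $N$ and $M$ grow at given exponential rates. The answer is expressed through Gallager's random coding function. Below a sharp threshold the training loss has no minimizer. Above it, the minimizer targeted by unbiased MLMC is exponentially accurate, long before the stored parameters can estimate the normalizing constant. In a Gaussian example the threshold is $N=(3/2)^{d/4}$. For large $N$, any fixed number of atoms inflates the squared error in this example by a factor $(9/8)^{d+o(d)}$.

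## 1 Introduction

Many scientific models can be simulated although their likelihood cannot be evaluated. Sequential neural posterior estimation fits a conditional density to simulations whose parameters come from a proposal. The APT loss [11] corrects for the proposal by means of a normalizing constant. Its usual atomic version compares each simulated parameter with $M-1$ other stored parameters, and is an instance of the contrastive InfoNCE loss [6, 15].

Yang, Xiong and He [21] treat the loss as a nested expectation and construct unbiased MLMC gradients. In their theory the inner samples are independent draws from the proposal. In their Algorithm 1 they are drawn from the training set. An unbiased gradient on this pool removes the bias relative to an empirical normalizing constant. Importance sampling requires about $e^{\mathcal I}$ draws to estimate the true constant, where $\mathcal I$ is the mutual information between parameter and data [5]. One might therefore expect that $e^{\mathcal I}$ simulations are necessary.

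The existing theory of contrastive estimation does not settle this. For a fixed model, Ma and Collins [14] proved consistency for each $M$ and efficiency as $M\to\infty$. Generalization bounds for bounded critics are known with independent negatives [20] and with the whole pool [19]. The closest result in high dimension is due to Lee et al. [13]. For binary noise contrastive estimation in a particular product model, they showed that the mean squared error is $e^{\Omega(d)}/N$ when $N\to\infty$ is taken first. To our knowledge, neither the exponent nor the sample size at which estimation begins has been determined.

In this paper, we determine both by regarding the pool as a random code and the simulator as a channel. With the whole pool, the effective sample size equals the expected number of decoding errors in the training set, up to subexponential factors. The resulting threshold is at most $e^{\mathcal I/2}$. With fewer atoms, a few badly decoded simulations can dominate the gradient, and we compute the accuracy lost. This gives debiasing a statistical advantage over atomic APT that is exponential in $d$. Once $M$ exceeds $e^{\mathcal I}$ by an exponential factor, recycling is at least as accurate as knowing the normalizing constant.

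Several ingredients come from other fields. The random coding and list decoding exponents and the associated change of measure are classical [9, 10], and their link with moments of ranks goes back to Arıkan [2]. The event that a whole random code is decoded correctly was studied in [16]. Our threshold is a separation phenomenon in the sense of [1]. The gradient fluctuations resemble those of sums of random exponentials [4]. For a fixed model, the gain from an empirical normalizer was conjectured by Tang et al. [17] and proved by Zhao and Ma [22] in a missing data problem.

Section 2 sets up the problem and Section 3 states the results. Section 4 proves the threshold and the upper bounds. Section 5 works out a Gaussian example, and Section 6 discusses limitations. The appendices contain technical estimates and the matching lower bounds.

## 2 APT with recycled inner samples

### 2.1 Problem formulation

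We study one round with a fixed proposal. Let $Q$ be the proposal, $\mu$ the resulting law of the data $x$, and $P$ the law of $(x,\theta)$. Put $r=\mathrm dP/\mathrm d(\mu\otimes Q)$. As in [21], $g_\phi(x,\theta)$ is the estimated posterior density divided by the prior density. The APT loss is

$$
\mathcal L(\phi)=\mathbb E\left[-\log g_\phi(x,\theta)+\log Z(x,\phi)\right],\qquad Z(x,\phi)=\int g_\phi(x,\theta')\,Q(\mathrm d\theta').
$$

The pair $(x,\theta)$ consists of $d$ iid blocks $(x^t,\theta^t)$, whose law does not depend on $d$. A subscript $\circ$ refers to one block.

**Assumption 2.1.**

1. We have $r_\circ>0$, and the mutual information per block $I=\mathbb E\log r_\circ$ is positive.
2. There is a fixed finite vector $\psi$ of functions of one block, including $\log r_\circ$, such that $e^{c|\psi|}$ is integrable under $P_\circ$ and $\mu_\circ\otimes Q_\circ$ for some $c>0$.
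3. Up to a function of $(x,\phi)$, we have $\log g_\phi=\phi^{\top}T(x,\theta)$ with $\phi\in\mathbb R^n$. Each coordinate of $T$ has a fixed order $k$. That is, it is a linear combination of products of at most $k$ entries of $\psi$, evaluated on distinct blocks.
4. For some $\phi^*$, the ratio $g_{\phi^*}/r$ depends only on $x$. Moreover, $\mathbb E\operatorname{Cov}(T\mid x)=\mathrm{Id}$.

The dimension $n$ may grow with $d$, and the family may include interactions between blocks. The last identity is a choice of coordinates in an identifiable family, and makes $|\cdot|$ the Fisher norm. We may also assume $\mathbb E[T\mid x]=0$. Centering preserves the assumptions once $\mathbb E[\psi\mid x^t]$ is appended to $\psi$.

### 2.2 Nested estimation from the pool

Let $(x_i,\theta_i)_{i\le N}$ be iid from $P$. For $2\le M\le N$, define

$$
\hat{\mathcal L}_{N,M}(\phi)=\frac1N\sum_{i=1}^N\operatorname*{Av}_{A\ni i}\ \log\sum_{j\in A}\frac{g_\phi(x_i,\theta_j)}{g_\phi(x_i,\theta_i)},\tag{1}
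$$

where the average is over the $M$-element subsets of $\{1,\dots,N\}$ containing $i$.

Atomic APT, with atoms redrawn from the pool at each step, is a stochastic gradient method for (1). The unbiased RU-MLMC and GRR-MLMC gradients of [21], applied to the empirical distribution of the pool, have conditional mean $\nabla\hat{\mathcal L}_{N,N}$. Thus unbiased MLMC corresponds to $M=N$.

Let $\mathrm{err}=\min(1,|\hat\phi-\phi^*|)$, where $\hat\phi$ is the minimizer of (1) nearest to $\phi^*$. Set $\mathrm{err}=1$ if there is no minimizer. We let $d\to\infty$ with

$$
N=e^{dR+o(d)},\qquad M=e^{d\kappa+o(d)},\qquad 0\le\kappa\le R.
$$

Constants $c,C>0$ do not depend on $d$, and inequalities are asserted for large $d$. "With high probability" means with probability tending to one. We write $X\lesssim e^{d\gamma}$ if, for every $\eta>0$, $X\le e^{d(\gamma+\eta)}$ with high probability. The relation $\gtrsim$ is defined likewise.

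## 3 Error exponents

### 3.1 Basic idea of random coding

For $\rho\in[0,2]$, put $s=1/(1+\rho)$ and

$$
\zeta_\rho(x)=\int r(x,\theta)^s\,Q(\mathrm d\theta),\qquad
\iota_\rho=\log\frac{r^s}{\zeta_\rho},\qquad
E_0(\rho)=-\frac1d\log\int\zeta_\rho^{1+\rho}\,\mathrm d\mu .
$$

Gallager's function $E_0$ does not depend on $d$. Define the tilted law $V_\rho$, again a product over blocks, by

$$
\frac{\mathrm dV_\rho}{\mathrm dP}=e^{dE_0(\rho)-\rho\iota_\rho},\qquad\text{so that}\qquad V_\rho(\mathrm d\theta\mid x)=e^{\iota_\rho}\,Q(\mathrm d\theta).\tag{2}
$$

Set

$$
u_\rho=E_0'(\rho)=\tfrac1d\,\mathbb E_{V_\rho}\iota_\rho,\qquad D_\rho=E_0(\rho)-\rho u_\rho .
$$

Appendix A verifies the derivative formula and shows that $E_0''<0$. Hence $u_\rho$ decreases strictly from $u_0=I$, and $D_\rho$ increases strictly from $D_0=0$. Informally, a fraction $e^{-dD_\rho}$ of the simulations look like draws from $V_\rho$. In each of them, the true parameter is less likely than a fraction $e^{-du_\rho}$ of the proposal.

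For $a\in[1,2]$, define

$$
E_a(\kappa)=\max_{0\le\rho\le a}\{E_0(\rho)-\rho\kappa\},\qquad R^*=\max_{0\le\rho\le1}\frac{E_0(\rho)}{1+\rho}.
$$

Here $E_1$ is the random coding exponent, and we denote its maximizer by $\rho_\kappa$. Note that $R^*\le I/2$, and that $R>R^*$ exactly when $R>E_1(R)$. Finally, let

$$
\nu=\max\left\{\frac{\kappa-E_1(\kappa)}2,\ \min_{1\le a\le2}\frac{R-E_a(\kappa)}a\right\},\qquad
\mathcal E(R,\kappa)=R-E_1(\kappa)-\nu .\tag{3}
$$

We omit the argument $\kappa$ of $E_a$ when it is clear.

**Lemma 3.1.** *If $R>R^*$, then $\mathcal E\ge0$, with equality if and only if $R\le D_{\rho_\kappa}$.*

*Proof.* The function $\kappa+E_1(\kappa)$ is nondecreasing, so it is at most $R+E_1(R)<2R$. The first entry of $\nu$ is therefore less than $R-E_1$. The second is at most $R-E_1$, as $a=1$ shows. It remains to decide when it is strictly smaller.

If $\kappa\ge u_1$, then $E_a=D_{\rho_\kappa}$ for all $a$, and the claim follows. Let $\kappa<u_1$, so that $\rho_\kappa=1$. The upper bound $(R-E_0(a))/a+\kappa$ for $(R-E_a)/a$ is exact at $a=1$ and has derivative $D_1-R$ there. This settles the case $R>D_1$. If $R\le D_1$, concavity gives $E_a\le D_1+a(u_1-\kappa)$, and so $(R-E_a)/a\ge R-E_1$ for all $a$. ∎

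### 3.2 Main results

**Theorem 3.2.** *Let Assumption 2.1 hold.*

*(i) Suppose $R<R^*$. With high probability, for every $M$, the loss (1) has no minimizer and decreases strictly along the ray $t\phi^*$, $t>0$.*

*(ii) Suppose $R>R^*$ and $\kappa\ne I$. Then*

$$
\frac1d\log\mathrm{err}\longrightarrow-\mathcal E(R,\kappa)\qquad\text{in probability.}
$$

*If also $\mathcal E>0$, the minimizer exists and is unique with high probability.*

The proof occupies Section 4 and Appendix B. The parameter $t\phi^*$ raises the likelihood to the power $t$, so below the threshold the loss rewards unlimited overconfidence.

**Corollary 3.3.** *Let $R>R^*$. The exponent $2\mathcal E$ of the squared error has the following properties.*

*(a) For unbiased MLMC, $2\mathcal E(R,R)=R-E_1(R)>0$.*

*(b) It is nondecreasing in $\kappa$ and constant for $\kappa\le u_2$. It equals $(R-E_1(\kappa))_+$ for $\kappa\ge u_1$, and equals $R$ exactly when $\kappa\ge I$.*

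*(c) If $\kappa\le u_2$ and $R\ge\max(D_2,u_1)$, then $2\mathcal E=R-\{2E_0(1)-E_0(2)\}<R$.*

*Proof.* For (a), the choice $a=2$ shows that the first entry of $\nu$ is the maximum. For (b), use $E_a=E_1$ and Lemma 3.1 when $\kappa\ge u_1$. When $\kappa\le u_1$, we have

$$
\mathcal E=R-E_0(1)-\max\Big\{-\tfrac12E_0(1),\ \min_a\frac{R-(E_a+a\kappa)}a\Big\}.
$$

The quantity $E_a+a\kappa$ is nondecreasing in $\kappa$, and equals $E_0(a)$ if $\kappa\le u_2$. Also, $E_1(\kappa)=0$ exactly when $\kappa\ge I$.

For (c), the derivative of $(R-E_0(a))/a$ is $(D_a-R)/a^2\le0$, so the minimum is attained at $a=2$. This entry is the larger one because $R\ge u_1\ge E_0(2)-E_0(1)$. Strict concavity gives $2E_0(1)>E_0(2)$. ∎

When $R^*<R<I$, the empirical normalizer $N^{-1}\sum_jr(x_i,\theta_j)$ of a typical training point is at least $r(x_i,\theta_i)/N=e^{d(I-R)+o(d)}$. Its true value is $1$. Part (a) says that the minimizer is nevertheless exponentially accurate.

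Above the mutual information we can identify the leading term. Write $T_i=T(x_i,\theta_i)$.

**Theorem 3.4.** *Let Assumption 2.1 hold and $\kappa>I$. With high probability,*

$$
\hat\phi-\phi^*=\frac1N\sum_{i=1}^N\big(T_i-\mathbb E[T_i\mid\theta_i]\big)+\mathcal O(e^{-cd}N^{-1/2}).
$$

*If $\psi$ is bounded, the empirical minimizer that uses the exact $Z(x_i,\phi)$ satisfies the same expansion with summands $T_i$, for every $R>0$.*

The two leading terms have covariances $(\mathrm{Id}-\operatorname{Cov}\mathbb E[T\mid\theta])/N$ and $\mathrm{Id}/N$. In this regime, replacing the pool by the exact normalizer cannot reduce the leading variance.

## 4 Convergence results for the minimizer

### 4.1 Preliminary estimates

On triples $(x,\theta,\theta')$, a prime denotes evaluation at $(x,\theta')$. Let $V_\rho^{(2)}$ extend $V_\rho$ by a conditionally independent copy $\theta'$ of $\theta$ given $x$. The first lemma is proved in Appendix A.

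**Lemma 4.1.** *We have $n,|\phi^*|\le d^C$. With $B=d^{3k+1}$, the event $|T|>B$ has probability at most $e^{-cd^2}$ under $P$ and under $\mu\otimes Q$. Let $\mathcal T_\rho$ be the set where $|T|,|T'|\le B$ and both $\iota_\rho,\iota_\rho'$ are within $d^{2/3}$ of $du_\rho$. Then*

$$
\int_{\mathcal T_\rho}(T-T')(T-T')^{\top}\mathrm dV^{(2)}_\rho\succeq d^{-C}\,\mathrm{Id},\qquad
V^{(2)}_\rho\big(\mathcal T_\rho\cap\{\iota_\rho\le du_\rho\le\iota_\rho'-1\}\big)\ge c .
$$

For a set $A$ of atoms, put

$$
w_j^A(x)=\frac{r(x,\theta_j)}{\sum_{l\in A}r(x,\theta_l)},\qquad \pi_x^A=\sum_{j\in A}w_j^A(x)\,\delta_{\theta_j}.
$$

Write $\pi^A_xf$ for the integral of $f(x,\cdot)$. The negative gradient and the Hessian of $N\hat{\mathcal L}_{N,M}$ at $\phi^*$ are

$$
U=\sum_i\operatorname*{Av}_{A\ni i}\big(T_i-\pi^A_{x_i}T\big),\qquad
H=\sum_i\operatorname*{Av}_{A\ni i}\operatorname{Cov}_{\pi^A_{x_i}}T(x_i,\cdot).
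$$

With high probability, all $N^2$ vectors $T(x_i,\theta_j)$ have norm at most $B$. We therefore replace $T$ by $T\mathbf 1\{|T|\le B\}$ in $U$ and $H$, keeping the weights and the notation unchanged.

When the superscript is omitted, $A=\{1,\dots,M\}$. Define

$$
\chi(x,\theta)=\mathbb E[1-w_1(x_1)\mid x_1=x,\theta_1=\theta].
$$

This is the conditional error probability of a decoder that draws an atom from the weights $w$. With $S=\sum_{j=3}^Mr(x,\theta_j)$ and $\theta_j$ iid from $Q$, define the symmetric measure

$$
\Pi(\mathrm dx,\mathrm d\theta,\mathrm d\theta')=(M-1)\,\mathbb E_S\Big[\frac{rr'}{r+r'+S}\Big]\,\mu(\mathrm dx)Q(\mathrm d\theta)Q(\mathrm d\theta').
$$

Its total mass is $\mathbb E\chi$. By exchangeability of the atoms, for bounded $f$ and $\omega$,

$$
\mathbb E\big[\omega(x_1,\theta_1)\{f(x_1,\theta_1)-\pi_{x_1}f\}\big]=\frac12\int(\omega-\omega')(f-f')\,\mathrm d\Pi,\tag{4}
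$$

$$
\mathbb EU=0,\qquad \mathbb EH=\frac N2\int(T-T')(T-T')^{\top}\mathrm d\Pi.\tag{5}
$$

**Lemma 4.2.** *(a) We have $\chi\le\min(1,Me^{-\iota_\rho})$, and $\mathbb E\chi^a\le M^\rho e^{-dE_0(\rho)}$ whenever $\rho\le a$.*

*(b) Let $m_\rho=R+\kappa-D_\rho-u_\rho$. If $u_\rho\ge\kappa$, then $N\Pi\ge e^{dm_\rho-o(d)}V_\rho^{(2)}$ on $\mathcal T_\rho$.*

*Proof.* Write $r_j=r(x_1,\theta_j)$. Then $1-w_1\le\min\{1,\sum_{j\ge2}(r_j/r_1)^s\}$. Averaging over $\theta_2,\dots,\theta_M$ gives the first bound. The second follows from $\chi^a\le\chi^\rho$ and (2).

For (b), we have $\mathbb E_SS^s\le M\zeta_\rho$. So with probability at least $1/2$,

$$
S\le(2M\zeta_\rho)^{1+\rho}=r'\,(2Me^{-\iota_\rho'})^{1+\rho}.
$$

On $\mathcal T_\rho$ the right side is at most $r'e^{o(d)}$, and so is $r$. Hence $\mathbb E_S[r'/(r+r'+S)]\ge e^{-o(d)}$ there. By (2), the density of $P\otimes Q$ with respect to $V_\rho^{(2)}$ is $\exp(-dE_0(\rho)+\rho\iota_\rho-\iota_\rho')$. On $\mathcal T_\rho$ this equals $e^{-d(D_\rho+u_\rho)+o(d)}$. ∎

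### 4.2 Fluctuations caused by recycling

The terms of $U$ and $H$ are dependent because they share the pool. The next lemma rests on a conservation law: the expected weight that an atom takes from other simulations equals the expected weight it loses in its own.

**Lemma 4.3.** *Let $\xi(x,\theta;\pi)$ be real valued and $L$-Lipschitz in $\pi$ for total variation, with $\xi(x,\theta;\delta_\theta)=0$. Put $\Xi=\sum_i\operatorname{Av}_{A\ni i}\xi(x_i,\theta_i;\pi^A_{x_i})$. For $1\le a\le2$,*

$$
\mathbb E|\Xi-\mathbb E\Xi|\le CL\big\{(M\,\mathbb E\chi)^{1/2}+(N\,\mathbb E\chi^a)^{1/a}\big\}.
$$

*In particular, $\mathbb E|\Xi-\mathbb E\Xi|\le Le^{d\nu+o(d)}$.*

*Proof.* Let $\Xi_A=\sum_{i\in A}\xi(x_i,\theta_i;\pi^A_{x_i})$. Then $\Xi$ is $N/M$ times the U-statistic with kernel $\Xi_A$. Deleting atom $j$ moves $\pi_x$ by at most $w_j(x)$. Thus

$$
|\Xi_A-\Xi_{A\setminus j}|\le LY_j,\qquad Y_j=1-w_j(x_j)+\sum_{i\ne j}w_j(x_i).
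$$

Condition on the parameters $\boldsymbol\theta$, and put $e_j=\mathbb E[1-w_j(x_j)\mid\boldsymbol\theta]\le1$. We have

$$
\sum_{i\ne j}\int r(x,\theta_i)w_j(x)\,\mu(\mathrm dx)=\int r(x,\theta_j)(1-w_j(x))\,\mu(\mathrm dx)=e_j.\tag{6}
$$

So $Y_j$ is a sum of conditionally independent variables in $[0,1]$ with total mean $2e_j$. It follows that $\mathbb EY_j^2\le\mathbb E(2e_j+4e_j^2)\le6\,\mathbb E\chi$. The Efron–Stein inequality [7] gives

$$
\operatorname{Var}\Xi_A\le\sum_j\mathbb E(\Xi_A-\Xi_{A\setminus j})^2\le6L^2M\,\mathbb E\chi .
$$

In the Hoeffding decomposition [12], passing from the kernel to the U-statistic multiplies the variance of the component of order $l$ by $\binom Ml/\binom Nl\le(M/N)^l$. The components of $\Xi$ of order at least two therefore have total variance at most $6L^2M\,\mathbb E\chi$.

The component of order one is $\sum_i\lambda(x_i,\theta_i)$, where $\lambda$ is the centered version of $\mathbb E[\Xi_A-\Xi_{A\setminus1}\mid x_1,\theta_1]$. By (6), this conditional expectation is bounded in modulus by $L(\chi+\mathbb E[\chi\mid\theta])$. Hence $\|\lambda\|_a\le4L\|\chi\|_a$. The von Bahr–Esseen inequality [18] gives $\mathbb E|\sum_i\lambda(x_i,\theta_i)|^a\le2N\,\mathbb E|\lambda|^a$, which proves the first claim. The second follows from Lemma 4.2(a) and (3). ∎

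### 4.3 The threshold and the upper bound

*Proof of Theorem 3.2(i).* Choose $\rho\le1$ with $(1+\rho)R<E_0(\rho)$, and apply Lemma 4.2(a) with $M=N$. The probability that $r(x_i,\theta_j)\ge r(x_i,\theta_i)$ for some $i\ne j$ is at most

$$
2N\,\mathbb E\chi\le2N^{1+\rho}e^{-dE_0(\rho)}\to0.
$$

Outside this event, $\hat{\mathcal L}_{N,M}(t\phi^*)$ decreases strictly to $0$ for every $M$. The loss is everywhere positive, so its infimum is not attained. ∎

We pass from $U$ and $H$ to the minimizer by a self-concordance argument [3]. Moving $\phi$ a distance $\delta$ from $\phi^*$ changes each weight by a factor within $e^{\pm2B\delta}$. The Hessian then lies between $e^{-4B\delta}H$ and $e^{4B\delta}H$. Any minimizer at distance $\delta$ thus satisfies

$$
\bar H(\hat\phi-\phi^*)=U,\qquad e^{-4B\delta}H\preceq\bar H\preceq e^{4B\delta}H,\tag{7}
$$

where $\bar H$ is the Hessian averaged along the segment. In particular,

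$$
\mathrm{err}\ge\min\{1/B,\ e^{-4}|U|/\|H\|\}.\tag{8}
$$

Conversely, suppose $2e^4B|U|<\lambda_{\min}(H)$. Taylor's formula shows that the loss on the sphere of radius $1/B$ exceeds its value at $\phi^*$. The loss is convex, and strictly so inside the sphere. It therefore has a unique minimizer, and $\delta<1/B$.

*Proof of the upper bound in Theorem 3.2(ii).* The bound is trivial if $\mathcal E=0$, and the case $\kappa>I$ is treated in Section 4.4. Let $\mathcal E>0$ and $\kappa<I$. For $\rho=\rho_\kappa$ we have $u_\rho\ge\kappa$ and $m_\rho=R-E_1$. By (5) and Lemmas 4.1 and 4.2, all eigenvalues of $\mathbb EH$ are $e^{d(R-E_1)+o(d)}$.

Apply Lemma 4.3 to the polynomially many entries of $U$ and $H$, with $L\le d^C$. Since $\nu<R-E_1$, we obtain

$$
|U|\lesssim e^{d\nu},\qquad e^{d(R-E_1)}\lesssim\lambda_{\min}(H)\le\|H\|\lesssim e^{d(R-E_1)}.\tag{9}
$$

So the minimizer exists and is unique, and (7) gives $\mathrm{err}\lesssim e^{-d\mathcal E}$. ∎

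### 4.4 Above the mutual information

*Proof of Theorem 3.4.* The quantity $|\pi_xT|$ is symmetric in the atoms. Therefore

$$
\mathbb E|\pi_{x_1}T|=\mathbb E_{\mu\otimes Q^{\otimes M}}\Big|\frac1M\sum_{j=1}^Mr(x,\theta_j)T(x,\theta_j)\Big|.
$$

Given $x$, the summands are iid. They are centered up to a truncation error of size $e^{-cd^2}$ in $L^1$. By the von Bahr–Esseen inequality, the right side is at most

$$
d^C\big\{M^{1-a}(\mathbb Er_\circ^{a-1})^d\big\}^{1/a}+e^{-cd^2}.
$$

As $a\downarrow1$, we have $(a-1)^{-1}\log\mathbb Er_\circ^{a-1}\to I<\kappa$. Since $|\pi_{x_1}T|\le B$, this proves $\mathbb E|\pi_{x_1}T|^2\le e^{-cd}$. Now $\mathbb EH/N=\mathbb E[TT^\top]-\mathbb E[(\pi_{x_1}T)(\pi_{x_1}T)^\top]$ and $\nu=R/2$. Lemma 4.3 therefore gives $H/N=\mathrm{Id}+\mathcal O(e^{-cd})$ with high probability.

For each $A$ and $x$, we have $\sum_{i\in A}r(x,\theta_i)\{T(x,\theta_i)-\pi^A_xT\}=0$. Hence $\mathbb E[U\mid\boldsymbol\theta]=0$. With $\bar T_i=\operatorname{Av}_{A\ni i}\pi^A_{x_i}T$, this yields

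$$
U=\sum_i\big(T_i-\mathbb E[T_i\mid\theta_i]\big)-\sum_i\big(\bar T_i-\mathbb E[\bar T_i\mid\boldsymbol\theta]\big).
$$

The second sum has conditionally independent centered terms, so its second moment is at most $Ne^{-cd}$. Undoing the truncation in the first sum costs $Ne^{-cd^2}$ in $L^1$. The expansion now follows from (7).

With the exact normalizer and bounded $\psi$, we have $|T|\le B$ almost surely by (10) below. The negative gradient is $\sum_iT_i$, and the Hessian is the iid sum $\sum_i\operatorname{Cov}(T\mid x_i)$ with mean $N\,\mathrm{Id}$. The argument leading to (7) applies unchanged. ∎

This also proves Theorem 3.2(ii) for $\kappa>I$, where $\mathcal E=R/2$. The upper bound is immediate. For the lower bound, $\phi^{*\top}\sum_i(T_i-\mathbb E[T_i\mid\theta_i])$ is a sum of $Nd$ iid variables with a fixed law. They are nondegenerate, since otherwise $r_\circ$ would factorize and $I$ would vanish. The central limit theorem gives $\mathrm{err}\gtrsim e^{-dR/2}$.

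## 5 A Gaussian example

Let $x\mid\theta\sim\mathcal N(\theta,\mathrm{Id})$ in $\mathbb R^d$ and $Q=\mathcal N(0,\mathrm{Id})$. Under a flat prior, $Q$ is the exact posterior at the observation $x_o=0$, so it is the proposal that sequential training aims for. Take the features $\theta^t$, $\theta^t\theta^{t'}$ and $\theta^tx^{t'}$. They describe all Gaussian estimators with affine mean and constant covariance, and Assumption 2.1 holds with $k=2$.

A Gaussian integral gives

$$
E_0(\rho)=\frac\rho2\log\frac{2+\rho}{1+\rho},\qquad D_\rho=\frac{\rho^2}{2(1+\rho)(2+\rho)}.
$$

Hence $R^*=\frac14\log\frac32\approx0.101$, $u_1\approx0.119$, $u_2\approx0.061$ and $I=\frac12\log2\approx0.347$. Since $D_1=1/12<R^*$, Lemma 3.1 shows that $\mathcal E>0$ for every $\kappa$ as soon as $R>R^*$.

**Table 1.** Squared error in the Gaussian example, up to factors $e^{o(d)}$.

| Method | Range of $R$ | Squared error |
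|---|---|---|
| Any $M$ | $R<R^*$ | no minimizer |
| Unbiased MLMC | $R^*<R\le u_1$ | $(3/2)^{d/2}/N^2$ |
| Unbiased MLMC | $R=u_\rho$ with $0<\rho<1$ | $e^{dD_\rho}/N$ |
| Unbiased MLMC | $R>I$ | $1/N$ |
| Atomic APT with $\kappa\le u_2$ | $R\ge1/6$ | $(9/8)^d/N$ |

Estimation begins at about $1.107^d$ simulations. By comparison, the pool needs about $1.414^d$ elements to estimate the normalizer, and the second moment of the importance weights is $2^d$. Raising the number of atoms from $2$ to $e^{0.06d}$ leaves the exponent unchanged.

To illustrate Theorem 3.4, consider the centered feature $\theta^1-x^1/2$. It has variance $1/2$, and its conditional mean given $\theta$ has variance $1/4$. In this direction, recycling halves the variance of the exact score.

## 6 Concluding remarks

When the inner samples are recycled, the accuracy of APT is determined by how often the stored parameters are confused with one another. This gives a sharp threshold for the number of simulations and an exact comparison between unbiased MLMC and atomic APT.

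The results have several limitations. They concern one round with a product proposal and a well-specified exponential family. Between $R^*$ and $I$ the information comes from atypical simulations, and we make no claim that a normalizing flow extrapolates from them equally well. We count simulations and do not account for the cost of optimization. Truncated MLMC has a different objective and is not covered. We have also excluded the boundaries $R=R^*$ and $\kappa=I$. Where $\mathcal E=0$, we prove only that the error is not exponentially small.

## Appendix A. Properties of $E_0$ and proof for Lemma 4.1

In this paragraph we work on one block. By Jensen's inequality, $0\le-\log\zeta_\rho\le\int|\log r|\,\mathrm dQ$. The density of $V_\rho$ with respect to $\mu\otimes Q$ is $e^{E_0(\rho)}\zeta_\rho^\rho r^s\le C(1+r)$. Hence $\psi$ and $\iota_\rho$ have exponential moments under $V_\rho$, uniformly in $\rho\in[0,2]$. Differentiation under the integral gives

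$$
E_0'(\rho)=\mathbb E_{V_\rho}\iota_\rho,\qquad -E_0''(\rho)=s\,\mathbb E_{V_\rho}\operatorname{Var}(\iota_\rho\mid x)+\operatorname{Var}_{V_\rho}\mathbb E[\iota_\rho\mid x].
$$

The variable $\iota_\rho$ is not a function of $x$ alone or of $\theta$ alone, since either would make $r$ factorize. In particular, $E_0''<0$.

*Proof of Lemma 4.1.* Let $F$ have order $k$ in iid blocks $z^t$ with a fixed law $\tau$. Choose an orthonormal basis of $\operatorname{span}(1,\psi)$ in $L^2(\tau)$ containing $1$. The expansion of $F$ in products of basis functions has at most $Cd^k$ terms. By Cauchy–Schwarz, almost everywhere,

$$
|F|\le Cd^{k/2}\,\|F\|_{L^2(\tau^{\otimes d})}\max_t(1+|\psi(z^t)|)^k.\tag{10}
$$

The coordinates of $T$ are orthonormal under $P$. So $n\le Cd^k$ and $|T|\le Cd^k\max_t(1+|\psi(z^t)|)^k$. Thus $|T|>B$ forces $|\psi(z^t)|>d^2$ for some $t$. This has probability at most $e^{-cd^2}$ under $\mu\otimes Q$ and under every $V_\rho$, including $V_0=P$. Also, $|\phi^*|^2=d\,\mathbb E\operatorname{Var}(\log r_\circ\mid x^1)$.

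For a unit vector $v$, let $F=v^\top(T-T')$. This has order $k$ on triples, with the basis functions $(\psi,\psi')$, and its second moment under $V_0^{(2)}$ is $2$. Apply (10) with the one-block law of $V_\rho^{(2)}$, and integrate its square under the equivalent measure $V_0^{(2)}$. We get $\mathbb E_{V_\rho^{(2)}}F^2\ge d^{-C}$, uniformly in $v$.

The pointwise bound on $T$ gives $\mathbb E_{V_\rho^{(2)}}F^4\le d^C$. By Bernstein's inequality, the complement of $\mathcal T_\rho$ has probability at most $e^{-cd^{1/3}}$. Cauchy–Schwarz now gives the matrix inequality.

Finally, $(\iota_\rho-du_\rho,\iota'_\rho-du_\rho)/\sqrt d$ converges to a centered Gaussian vector with correlation in $[0,1)$. This proves the last claim. ∎

## Appendix B. Proof for the lower bound in Theorem 3.2

Throughout, $R>R^*$ and $\kappa<I$.

### B.1 Reduction to a sum of squares

Put $f=\phi^{*\top}T$ and

$$
F_i=\operatorname*{Av}_{A\ni i}\{f(x_i,\theta_i)-\pi^A_{x_i}f\},\qquad y_i=\operatorname*{Av}_{A\ni i}\{1-w_i^A(x_i)\}.
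$$

Then $\sum_iF_i=\phi^{*\top}U$, $|F_i|\le d^Cy_i$ and $\|H\|\le d^C\sum_iy_i$. Given $(x_i,\theta_i)$, both $y_i$ and $F_i$ are U-statistics of order $M-1$ in the other $N-1$ parameters. Their conditional means are $\chi_i=\chi(x_i,\theta_i)$ and, say, $h(x_i,\theta_i)$, where $|h|\le d^C\chi$ and $\mathbb Eh=0$. The Hoeffding variance bound gives

$$
\operatorname{Var}(y_i\mid x_i,\theta_i)+\operatorname{Var}(F_i\mid x_i,\theta_i)\le d^C\chi_iM/N.\tag{11}
$$

Draw a second output $\tilde x_i$ at each $\theta_i$, and mark quantities computed from it by a tilde. Given $\boldsymbol\theta$, the variables $\Delta_i=F_i-\tilde F_i$ are independent and symmetric. Let $\sigma^2$ be the sum of the $\Delta_i^2$ with the $d$ largest omitted. We claim that

$$
\sigma\gtrsim e^{d\gamma}\quad\Longrightarrow\quad|U|\gtrsim e^{d\gamma}.\tag{12}
$$

Condition on $\boldsymbol\theta$ and all $|\Delta_i|$, with $\sigma>0$. The signs are then independent and uniform. Erdős's inequality [8] states that such a sum, with at least $d$ terms of modulus at least $t$, falls in a given interval of length $2t$ with probability at most $Cd^{-1/2}$. We apply it if $d$ of the moduli are at least $\sigma/d$. Otherwise all terms retained in $\sigma^2$ have modulus below $\sigma/d$, and we apply the Berry–Esseen theorem to them. In both cases, $|\sum_i\Delta_i|\le\sigma/d$ has conditional probability at most $Cd^{-1/2}$. Conditional independence and Jensen's inequality give

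$$
\mathbb P\Big(\Big|\sum_iF_i\Big|\le t\Big)^2\le\mathbb P\Big(\Big|\sum_i\Delta_i\Big|\le2t\Big),
$$

and (12) follows.

Next fix $\rho\in(0,2]$ with $u_\rho\ge\kappa$, and let $\omega=\mathbf 1\{\iota_\rho\le du_\rho\}$. Then

$$
\mathbb E\omega\le e^{-dD_\rho},\qquad -N\,\mathbb E[h\omega]\ge e^{dm_\rho-o(d)}.\tag{13}
$$

The first inequality is Markov's inequality for $e^{-\rho\iota_\rho}$. For the second, use (4). Outside the truncation set, which has $\Pi$-measure at most $2e^{-cd^2}$, we have $f-f'=(1+\rho)(\iota_\rho-\iota_\rho')$. The integrand in (4) is therefore nonpositive there. It is at most $-1$ on the last set in Lemma 4.1, and Lemma 4.2(b) completes the argument.

Finally, for $0<b<\rho$,

$$
\mathbb E\exp\{-b\tilde\iota_\rho-(\rho-b)\iota_\rho\}\le e^{-dE_0(\rho)-cd}.\tag{14}
$$

Indeed, the left side factorizes over blocks. On one block, Hölder's inequality bounds it by $e^{-E_0(\rho)}$. The bound is strict because $\iota_\rho$ is not a function of $\theta$ alone.

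### B.2 The case $\mathcal E>0$

By (8), (9) and (12), it suffices to show $\sigma\gtrsim e^{d\nu}$. Call $\rho\in(0,2]$ *admissible* if $m_\rho>\nu$ and one of the following holds:

- $\rho>1$ and $u_\rho\ge\kappa$;
- $\rho\le1$ and $u_\rho=\kappa$.

Fix an admissible $\rho$, and write $\omega_i=\omega(x_i,\theta_i)$. Lemma 4.3 applies to $\sum_iF_i\omega_i$. Together with (13), it gives $|\sum_iF_i\omega_i|\gtrsim e^{dm_\rho}$.

Take $b=1$ if $\rho>1$, and $b=\rho/2$ otherwise. In both cases $b(\kappa-u_\rho)=\kappa-u_\rho$. We have $\tilde\chi\le(Me^{-\tilde\iota_\rho})^b$ and $\omega\le e^{(\rho-b)(du_\rho-\iota_\rho)}$. So (14) yields

$$
\mathbb E\sum_i|\tilde F_i|\omega_i\le d^CN\,\mathbb E[\tilde\chi\omega]\le e^{d(m_\rho-c)+o(d)}.
$$

Therefore $\sum_i|\Delta_i|\omega_i\gtrsim e^{dm_\rho}$. By (11) and Lemma 4.2(a), with the minimizing $a$ in (3),

$$
\max_iy_i\le\Big(\sum_i\chi_i^a\Big)^{1/a}+\Big(\sum_i(y_i-\chi_i)^2\Big)^{1/2}\lesssim e^{d\nu}.
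$$

Since $m_\rho>\nu$, the lower bound on $\sum_i|\Delta_i|\omega_i$ survives the omission of the $d$ largest $|\Delta_i|$.

We use it in two ways. First, Cauchy–Schwarz and $\sum_i\omega_i\lesssim e^{d(R-D_\rho)}$ give

$$
\sigma\gtrsim e^{d\alpha_\rho},\qquad \alpha_\rho=m_\rho-\tfrac12(R-D_\rho)=\tfrac12(R-D_\rho)+\kappa-u_\rho.\tag{15}
$$

Second, $y_i\le(M/N)\sum_{j\ne i}r(x_i,\theta_j)/r(x_i,\theta_i)$, so $\mathbb Ey_i^{1/2}\le(MN)^{1/2}e^{-dE_0(1)}$. Hölder's inequality in the form $(\sum|\Delta_i|)^3\le(\sum|\Delta_i|^{1/2})^2\sum\Delta_i^2$ then gives

$$
\sigma\gtrsim e^{d\beta_\rho},\qquad \beta_\rho=\tfrac32(m_\rho-R)-\tfrac12\kappa+E_0(1).\tag{16}
$$

It remains to choose $\rho$. Recall that $m_{\rho_\kappa}=R-E_1>\nu$.

*Case 1: $\kappa\ge u_1$.* The value $\rho_\kappa$ is admissible, and $\alpha_{\rho_\kappa}=(R-E_1)/2=\nu$.

*Case 2: $\kappa<u_1$ and $\nu=(\kappa-E_1)/2$.* Every $\rho>1$ close to $1$ is admissible. As $\rho\downarrow1$, we have $\beta_\rho\to\kappa-E_0(1)/2=\nu$.

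*Case 3: $\kappa<u_1$ and $\nu=\min_a(R-E_a)/a$.* By Lemma 3.1, $D_1<R$. Let $\bar\rho\in(1,2]$ be the largest value with $D_{\bar\rho}\le R$ and $u_{\bar\rho}\ge\kappa$. For $a\ge\bar\rho$,

$$
E_a\ge D_{\bar\rho}+\bar\rho(u_{\bar\rho}-\kappa).
$$

If $\bar\rho=2$ or $u_{\bar\rho}=\kappa$, the choice $a=2$ gives $\nu\le\alpha_{\bar\rho}$. Otherwise $D_{\bar\rho}=R$, and $a=\bar\rho$ gives the same inequality. The derivative of $m_\rho$ is $(\rho-1)E_0''(\rho)$. Hence, for $1<\rho<\bar\rho$,

$$
m_\rho>m_{\bar\rho}\ge\alpha_{\bar\rho}\ge\nu.
$$

These values are admissible, and letting $\rho\uparrow\bar\rho$ in (15) finishes this case.

### B.3 The case $\mathcal E=0$

By Lemma 3.1, there is $\rho_0\in(0,\rho_\kappa]$ with $D_{\rho_0}=R$. We have $\rho_0\le1$ and $u_{\rho_0}\ge\kappa$. The inequality $R>E_0(\rho_0)/(1+\rho_0)$ gives $u_{\rho_0}<R$. By (8) and (12), it suffices to prove

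$$
\|H\|\lesssim e^{d(\kappa-u_{\rho_0})}\lesssim\sigma.\tag{17}
$$

Fix $\eta>0$. By Markov's inequality and a union bound, with high probability every simulation has $\iota_{\rho_0}\ge d(u_{\rho_0}-\eta)$. By Lemma 4.2(a) and (2), the sum of $y_i$ over simulations with this property has mean at most

$$
NM\exp\{-dE_0(\rho_0)-(1-\rho_0)d(u_{\rho_0}-\eta)\}\le e^{d(\kappa-u_{\rho_0}+\eta)+o(d)}.
$$

This proves the first half of (17).

For the second half, fix $\rho\in(0,\rho_0)$ with $u_\rho<R$, and put $t=Me^{-du_\rho}$. By (13) and $\mathbb Eh=0$,

$$
\mathbb E[h(1-\omega)]\ge te^{-dD_\rho-o(d)}.
$$

Since $\mathbb E\chi^\rho\le t^\rho e^{-dD_\rho}$ and $\rho<1$, the event $|h|\le te^{-\eta d}$ contributes at most $d^Ce^{-(1-\rho)\eta d}\,te^{-dD_\rho}$ to this expectation. Also, $\chi\le t$ and $|h|\le d^Ct$ where $\omega=0$. Consequently,

$$
\mathbb P(|h|>te^{-\eta d},\ \chi\le t)\ge e^{-dD_\rho-o(d)}.
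$$

On this event $\chi>te^{-2\eta d}$. By Markov's inequality and (14) with $b=\rho/2$, the probability that both $\chi$ and $\tilde\chi$ exceed $te^{-2\eta d}$ is at most $e^{-d(D_\rho+c-2\rho\eta)}$. For small $\eta$, the event

$$
G=\{|h|>te^{-\eta d},\ \chi\le t,\ \tilde\chi\le te^{-2\eta d}\}
$$

therefore has probability at least $e^{-dD_\rho-o(d)}$. As $D_\rho<R$, the number of triples $(\theta_i,x_i,\tilde x_i)$ in $G$ is binomial with exponentially large mean.

Take also $2\eta<R-u_\rho$. Given a triple in $G$, (11) bounds the variance of $\Delta_i$ by $d^CtM/N=o(t^2e^{-2\eta d})$. Its conditional mean $h-\tilde h$ has modulus at least $(1-o(1))te^{-\eta d}$. By the Chebyshev and Markov inequalities, with high probability more than $d$ indices satisfy $|\Delta_i|\ge te^{-\eta d}/2$. Hence $\sigma\ge te^{-\eta d}/2$. Letting $\eta\downarrow0$ and then $\rho\uparrow\rho_0$ proves (17). ∎

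## References

[1] A. Albert and J. A. Anderson. On the existence of maximum likelihood estimates in logistic regression models. *Biometrika*, 71, 1984.

[2] E. Arıkan. An inequality on guessing and its application to sequential decoding. *IEEE Trans. Inform. Theory*, 42, 1996.

[3] F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Stat.*, 4, 2010.

[4] G. Ben Arous, L. V. Bogachev and S. A. Molchanov. Limit theorems for sums of random exponentials. *Probab. Theory Related Fields*, 132, 2005.

[5] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 28, 2018.

[6] C. Durkan, I. Murray and G. Papamakarios. On contrastive learning for likelihood-free inference. *ICML*, 2020.

[7] B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.*, 9, 1981.

[8] P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 51, 1945.

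[9] R. G. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.

[10] R. G. Gallager. The random coding bound is tight for the average code. *IEEE Trans. Inform. Theory*, 19, 1973.

[11] D. Greenberg, M. Nonnenmacher and J. Macke. Automatic posterior transformation for likelihood-free inference. *ICML*, 2019.

[12] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 19, 1948.

[13] H. Lee, C. Pabbaraju, A. Sevekari and A. Risteski. Pitfalls of Gaussians as a noise distribution in NCE. arXiv:2210.00189, 2022.

[14] Z. Ma and M. Collins. Noise contrastive estimation and negative sampling for conditional models: consistency and statistical efficiency. arXiv:1809.01812, 2018.

[15] A. van den Oord, Y. Li and O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.

[16] A. Tandon, V. Y. F. Tan and L. R. Varshney. The bee-identification problem: bounds on the error exponent. *IEEE Trans. Commun.*, 67, 2019.

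[17] G. Tang, R. J. A. Little and T. E. Raghunathan. Analysis of multivariate missing data with nonignorable nonresponse. *Biometrika*, 90, 2003.

[18] B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 36, 1965.

[19] B. Wang, Y. Lei, Y. Ying and T. Yang. On discriminative probabilistic modeling for self-supervised representation learning. *ICLR*, 2025.

[20] N. Whiteley. Similarity search generalisation in contrastive learning with InfoNCE loss. arXiv:2607.09405, 2026.

[21] X. Yang, Y. Xiong and Z. He. Leveraging nested MLMC for sequential neural posterior estimation with intractable likelihoods. arXiv:2401.16776, 2024.

[22] J. Zhao and Y. Ma. Optimal pseudolikelihood estimation in the analysis of multivariate missing data with nonignorable nonresponse. *Biometrika*, 105, 2018.
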